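\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Admissible noise in gradient-free minimization\\ of highly smooth convex functions over a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a convex function with Lipschitz $p$-th derivative, $p\ge2$, over a Euclidean ball in $\RR^n$. The function can be evaluated at any point with an adversarial error of at most $\delta$. We find the best accuracy that a randomized method can guarantee with $N$ evaluations, for every $N$ between a fixed polynomial and $e^{cn}$ and, in normalized units, every $\delta\le\sqrt{(\ln N)/n}$. The answer consists of four power laws. Three of them are determined up to factors depending only on $p$, and the one for the smallest noise up to a factor $O(\ln N)$. The two extreme regimes correspond to kernel smoothing and to simulated annealing. In the two intermediate regimes, we improve on the guarantees of both approaches by an ellipsoid method that takes cuts from the curvature of the objective. A version of this method runs in polynomial time and loses at most a factor $O(\ln N)$ in accuracy.
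\end{abstract}

\section{Introduction}\label{S:intro}

Let $Q\subset\RR^n$ be the Euclidean ball of radius $R$ centred at the origin, and let $p\ge2$ be an integer. The subject of this paper is the problem
\begin{equation}\label{eq:problem}
\min_{x\in Q}f(x),
\end{equation}
where $f:\RR^n\to\RR$ is convex and
\begin{equation}\label{eq:smooth}
\|\nabla^pf(x)-\nabla^pf(y)\|\le L_p\|x-y\|,\qquad x,y\in\RR^n.
\end{equation}
All norms are Euclidean norms or the induced operator norms. No derivatives are available. At any point $x\in\RR^n$, a method may ask for $\tilde f(x)$, where $\tilde f$ is an arbitrary Borel function with
\begin{equation}\label{eq:noise}
|\tilde f(x)-f(x)|\le\delta,\qquad x\in\RR^n.
\end{equation}
We rescale so that $L_p=R=1$. Thus function values, the noise $\delta$ and the accuracy $\eps$ are measured in units of $L_pR^{p+1}$. We also assume that $\max_Qf-\min_Qf\le V$ for a known $V\ge1$. This parameter will affect only the number of evaluations. Our goal is to find the minimax error
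\[
\Err(N,\delta)=\inf\ \sup_{f,\tilde f}\ \Big(\EE f(\hat x)-\min_Qf\Big),
\]
where the infimum is over randomized methods that know $\delta$, make at most $N$ evaluations and return $\hat x\in Q$.

Vasin, Gasnikov, Dvurechensky and Spokoiny \cite[Section 3.1]{VGDS} ask how large $\delta$ may be if accuracy $\eps$ is required. Under \eqref{eq:smooth}, they combine gradient approximations from \cite{BCCS,NS} with a first-order method that is stable under absolute errors. This leads them to the levels $(\eps/\sqrt n)^{(p+1)/p}$ for finite differences and $\eps^{(p+1)/p}/n$ for smoothed gradients, which they compare with the threshold for nonsmooth functions.

For low smoothness the question is well understood. For Lipschitz functions, Risteski and Li \cite{RL}, following \cite{BLNR,SV}, showed that the largest noise compatible with polynomially many evaluations is $\max\{\eps^2/\sqrt n,\eps/n\}$, up to logarithms. For a Lipschitz gradient, the corresponding barrier $\max\{\eps^{3/2}/\sqrt n,\eps/n\}$ is proved in \cite{PPTG}, with matching methods on subclasses. For $p\ge2$ there are two standard tools. Smoothing with higher-order kernels \cite{PT,BP,APT} approximates the gradient to within $O((\sqrt n\delta)^{p/(p+1)})$ and gives an error of this order. Simulated annealing \cite{BLNR} ignores smoothness and gives the error $O(n\delta)$. Admissible noise for highly smooth objectives is also studied in the recent work \cite{LDTODG}, which contains, in particular, a lower bound for strongly convex objectives.

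In this paper, we show that the better of these two guarantees is not optimal in general, and we find the optimal one. For $m\ge1$, put $\cE(\delta,m)=\min\{E_1,E_2,E_3,E_4\}$, where
\begin{equation}\label{eq:E}
\begin{aligned}
E_1&=(\sqrt m\,\delta)^{\frac p{p+1}},&
E_2&=(\sqrt m\,\delta)^{\frac23}(m\delta)^{\frac{(2p-1)(p-1)}{6p^2}},\\
E_3&=(\sqrt m\,\delta)^{\frac12}(m\delta)^{\frac{2p-1}{4p}},\qquad&
E_4&=m\delta.
\end{aligned}
\end{equation}
Throughout, $c,C,C_1,\dots$ are positive constants that depend only on $p$, and $c,C$ may change from line to line. Suppose that $(2nV/\delta)^C\le N\le e^{cn}$, and let $m=n/\ln N$. Our main result, Theorem~\ref{T:main}, states that
\[
c\,\cE(\delta,m)\le\Err(N,\delta)\le C\,\cE(\delta,m)\qquad\text{if }\ m^{-(p+1)}\le\delta\le m^{-1/2}.
\]
For smaller $\delta$, the error lies between $cm\delta$ and $Cn\delta$, so smoothness gains at most a factor $O(\ln N)$ over simulated annealing. For every $p\ge2$, each of the four terms is the smallest one on some range of $\delta$. Table~\ref{tab} shows the case of a Lipschitz Hessian. For example, at $p=2$ and $\delta=n^{-2}$ both standard tools guarantee an error $O(n^{-1})$, whereas we obtain $O(n^{-9/8})$ in polynomial time.

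\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Noise & Minimax error & Noise admissible for accuracy $\eps$ & Method\\
\hline
$m^{-1}\le\delta\le m^{-1/2}$ & $m^{1/3}\delta^{2/3}$ & $\eps^{3/2}m^{-1/2}$ & kernel smoothing\\
$m^{-2}\le\delta\le m^{-1}$ & $m^{11/24}\delta^{19/24}$ & $\eps^{24/19}m^{-11/19}$ & curvature cuts\\
$m^{-3}\le\delta\le m^{-2}$ & $m^{5/8}\delta^{7/8}$ & $\eps^{8/7}m^{-5/7}$ & curvature cuts\\
$\delta\le m^{-3}$ & $m\delta$ & $\eps m^{-1}$ & annealing \cite{BLNR}\\
\hline
\end{tabular}
\caption{The case $p=2$, with $m=n/\ln N$ and $N$ as above. The first three rows hold up to constants, and the last one up to a factor $O(\ln N)$.}
\label{tab}
\end{table}

The bounds that are sharp up to constants count evaluations only. In polynomial time, our method attains $C\cE(\delta,n)$ for $n^{-(p+1)}\le\delta\le n^{-1/2}$, and $\cE(\delta,n)\le\cE(\delta,m)\ln N$. We claim no novelty for the rates $E_1$ and $E_4$ themselves. To our knowledge, the two intermediate regimes are new, as upper bounds and as lower bounds.

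\section{Ideas behind the results}\label{S:ideas}

This section is informal, and logarithms are ignored. Write $\Delta=n\delta$.

\subsection{Upper bound}

Averaging $f$ over a Gaussian cloud of radius $\rho$ gives a gradient estimate with error $\sqrt n\delta/\rho$. The price is that the resulting affine minorant lies below $f$ at the centre of the cloud by up to $\beta_\rho$, which is $\rho^2$ times the mean eigenvalue of the averaged Hessian. Smoothing is therefore expensive only where $f$ is strongly curved. But strong curvature should itself help to locate the minimizer.

The obstacle is that the curvature at radius $r$ can be measured only to within $\Delta/r^2$. We therefore measure it at a larger radius $Y$. Convexity and \eqref{eq:smooth} allow us to add $t$ times the Hessian to the affine minorant at a cost of $t^p$. Taking $t\sim Y^2$ and $Y^{2p}=\Delta$ leads to the following alternative.
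\begin{itemize}
\item If $\beta_Y\gg\Delta$, the quadratic minorant shrinks the current localization ellipsoid, even when the gradient is zero.
\item If $\beta_Y\lesssim\Delta$, then $f$ is flat on average at every smaller radius. With $\tau=Y^{2-1/p}$, convexity gives $\beta_\rho\lesssim\rho\tau^p$, and smoothness then gives $\beta_\rho\lesssim\rho^2\tau^{p-1}$.
\end{itemize}
Balancing the last two bounds against $\sqrt n\delta/\rho$ produces $E_3$ and $E_2$.

Several ingredients come from earlier work. For $p=2$, the damped quadratic minorant is due to Doikov and Nesterov \cite{DN}. Averaging along segments from a random point to a test point is the kernel construction of Bubeck, Lee and Eldan \cite{BLE}. Lattimore and Gy\"orgy combined it with the ellipsoid method \cite{LG21} and with Gaussian Hessian estimates \cite{LG23} for stochastic bandits. What we add is the alternative above, which couples two different radii.

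\subsection{Lower bound}

As in \cite{SV,RL,PPTG}, the minimizer is placed in a random direction $u$. All queries are then almost orthogonal to $u$, and it suffices that $f$ look radial at such points. The difficulty is to achieve this while keeping both convexity and \eqref{eq:smooth}. Our function has three scales, which mirror the upper bound. Up to radius $\rho$, the noise hides the slope along $u$. The radial profile is quadratic up to radius $\max\{\rho,\tau\}$ and linear afterwards. Up to radius $Y$, the noise hides the lack of curvature along $u$. Beyond $Y$, the function is exactly radial at all points almost orthogonal to $u$.

\section{Upper bound}\label{S:upper}

\subsection{Auxiliary facts}

Fix $m\in[1,n]$ and $0<\delta\le m^{-1/2}$, and set
\begin{equation}\label{eq:par}
\theta=m^{-1/2},\quad D=\frac\delta\theta\le1,\quad\Delta=\frac\delta{\theta^2},\quad Y=\Delta^{\frac1{2p}},\quad\tau=Y^{2-\frac1p},\quad\rho_i=\frac D{E_i}\quad(i=1,2,3).
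\end{equation}

\begin{claim}\label{C:par}
We have $E_1=\rho_1^p$, $E_2=\rho_2^2\tau^{p-1}$ and $E_3=\rho_3\tau^p$. If $\delta\ge m^{-(p+1)}$, then $\theta\le Y$, $(\theta Y)^{p+1}\le\delta$ and $E_3\le E_4$. If, in addition, $\Delta\le1$, then $\tau,\rho_1,\rho_2,\rho_3\le Y$.
\end{claim}
\begin{proof}
By \eqref{eq:E}, $\rho_1^{p+1}=\rho_2^3\tau^{p-1}=\rho_3^2\tau^p=D$, which gives the identities. Since $\delta=\theta^2Y^{2p}$, the condition $\delta\ge\theta^{2p+2}$ means that $\theta\le Y$. Then $(\theta Y)^{p+1}\le\theta^2Y^{2p}$ and $E_3^2=\Delta^2\theta/Y\le E_4^2$. If also $Y\le1$, then $\tau\le Y$ and
$D=\theta Y^{2p}\le Y^2\tau^p\le Y^3\tau^{p-1}\le Y^{p+1}$, which bounds the $\rho_i$.
\end{proof}

We will often use the following standard inequality of Landau--Kolmogorov type.

\begin{lemma}\label{L:LK}
Let $k\in\{p-1,p\}$, and let $\varphi:[0,t]\to\RR$ have an $L$-Lipschitz $k$-th derivative. Then, for $0\le j\le k$,
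\[
t^j\max_{[0,t]}|\varphi^{(j)}|\le C\Big(\max_{1\le i\le k+1}\Big|\varphi\Big(\frac{it}{k+1}\Big)\Big|+Lt^{k+1}\Big).
\]
\end{lemma}
\begin{proof}
Rescale to $t=1$. The function $\varphi$ and its Taylor polynomial of degree $k$ differ by at most $L$, and so do their derivatives up to order $k$. The coefficients of this polynomial are fixed linear combinations of its values at the $k+1$ nodes.
\end{proof}

Subtracting $\tilde f(0)$ from both $f$ and $\tilde f$, we may assume that $|f(0)|\le1$. Lemma~\ref{L:LK} on the radii of $Q$ and Taylor's formula give $|f(x)|\le CV(1+\|x\|)^{p+1}$. We call
\[
h(w)=f(z+Sw),\qquad z\in Q,\quad\|S\|\le3,
\]
a \emph{local function}, and put $\tilde h(w)=\tilde f(z+Sw)$. It is convex, $\nabla^ph$ is $3^{p+1}$-Lipschitz, and
\begin{equation}\label{eq:growth}
|h(w)|+|\tilde h(w)|\le CV(1+\|w\|)^{p+1}.
\end{equation}

Let $\xi\sim\mathcal N(0,I/n)$. Each moment of $\|\xi\|$ is bounded uniformly in $n$. For $r\in[0,1]$ and $y=r\xi$, define
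\[
g_r=\EE\nabla h(y),\qquad H_r=\EE\nabla^2h(y),\qquad\beta_r=\EE\la\nabla h(y),y\ra=\frac{r^2}n\tr H_r.
\]
The last equality is Gaussian integration by parts. For $\|w\|\le1$, let
\[
\gamma_w(s)=\EE h\big(y+s(w-y)\big),\qquad s\in[0,1].
\]
This function is convex, and $\gamma_w^{(p)}$ is $C$-Lipschitz. Its first two derivatives at zero are
\[
\ell_r(w):=\gamma_w'(0)=\la g_r,w\ra-\beta_r,\qquad q_r(w):=\gamma_w''(0)=\EE\la\nabla^2h(y)(w-y),w-y\ra.
\]
Thus $q_r$ is a nonnegative quadratic polynomial with matrix $H_r$, meaning that its part of degree two is $\la H_rw,w\ra$.

\begin{lemma}[Minorants]\label{L:minor}
There is $C_1\ge1$ such that, for $\|w\|\le1$ and $r,t\in(0,1]$,
\begin{align}
h(w)-h(0)&\ge\la g_r,w\ra-\beta_r,\label{eq:lin}\\
h(w)-h(0)&\ge\la g_r,w\ra-\beta_r+\frac t{C_1}q_r(w)-t^p.\label{eq:quad}
\end{align}
\end{lemma}
\begin{proof}
Let $\varphi(s)=\gamma_w(s)-\gamma_w(0)-s\gamma_w'(0)$. By convexity, $0\le\varphi(s)\le s\varphi(1)$. Since $\gamma_w(1)=h(w)$ and, by Jensen's inequality, $\gamma_w(0)\ge h(0)$,
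\[
0\le\varphi(1)\le h(w)-h(0)-\ell_r(w).
\]
This proves \eqref{eq:lin}. Lemma~\ref{L:LK} on $[0,t]$ gives $t^2\varphi''(0)\le C_1(t\varphi(1)+t^{p+1})$. Dividing by $C_1t$, we get \eqref{eq:quad}.
\end{proof}

\begin{lemma}[Flatness at smaller radii]\label{L:flat}
If $\Delta\le1$ and $\beta_Y\le M\Delta$ with $M\ge1$, then
\[
\beta_\rho\le CM\min\{\rho\tau^p,\ \rho^2\tau^{p-1}\}\qquad\text{for all }\rho\in(0,Y].
\]
\end{lemma}
\begin{proof}
The function $b(r)=\EE\la\nabla h(r\xi),\xi\ra$ is the derivative of the convex function $r\mapsto\EE h(r\xi)$, so it is nondecreasing. Also $b(0)=0$, $\beta_r=rb(r)$, and $b^{(p-1)}$ is $C$-Lipschitz. On $[0,Y]$ we have $0\le b\le M\Delta/Y=M\tau^p$. This gives the first bound, and also the second one when $\rho\ge\tau$. Since $\tau\le Y$, Lemma~\ref{L:LK} with $k=p-1$ and $j=1$ gives $|b'|\le CM\tau^{p-1}$ on $[0,\tau]$. Hence $b(\rho)\le CM\rho\tau^{p-1}$ for $\rho\le\tau$.
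\end{proof}

\subsection{Estimation from noisy values}

Running time is counted in real arithmetic, with Gaussian sampling and spectral decompositions available at polynomial cost.

\begin{lemma}\label{L:est}
Let $h$ be a local function, $r\in(0,1]$, $\eta\in(0,1)$, and $\delta_r=\delta+(\theta r)^{p+1}$. From at most $(2nV/(\delta\eta))^Ce^{n/(3m)}$ values of $\tilde h$, one can construct a vector $\hat g_r$ and a quadratic polynomial $\hat q_r$ with matrix $\hat H_r\succeq0$ such that, with probability at least $1-\eta$,
\begin{equation}\label{eq:est}
\|\hat g_r-g_r\|\le\frac{C\delta_r}{\theta r},\qquad\|\hat H_r-H_r\|+\max_{\|w\|\le1}|\hat q_r(w)-q_r(w)|\le\frac{C\delta_r}{(\theta r)^2}.
\end{equation}
If $m=n$, the construction takes time polynomial in $nV/(\delta\eta)$.
\end{lemma}
\begin{proof}
Suppose that a quadratic polynomial is bounded by $B$ in absolute value on the unit ball. Comparing its values at $0$ and $\pm w$, we see that its linear part has norm at most $B$ and its matrix has norm at most $2B$. It is therefore enough to approximate $\ell_r$ by an affine function and $q_r$ by a quadratic polynomial, uniformly on the ball, with the errors in \eqref{eq:est}. Since $H_r\succeq0$, replacing the estimated matrix by its positive part changes only the constant. Below, $Z\sim\mathcal N(0,I)$ and $\sigma=r/\sqrt n$.

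\emph{The case $m=n$.} The value $\gamma_w(s)$ is the integral of $h$ against the density of $\mathcal N(sw,(1-s)^2\sigma^2I)$. Differentiating this density at $s=0$ gives $\ell_r(w)=\EE[h(\sigma Z)\pi_1]$ and $q_r(w)=\EE[h(\sigma Z)\pi_2]$, where $v=w/\sigma$ and
\[
\pi_1=n-\|Z\|^2+\la Z,v\ra,\qquad\pi_2=\pi_1^2+n-3\|Z\|^2+4\la Z,v\ra-\|v\|^2.
\]
These are polynomials in $w$ of degrees at most one and two. For $\|w\|\le1$, we have $\EE\pi_1^2=2n+\|v\|^2\le3/\sigma^2$ and $\EE|\pi_2|\le12/\sigma^2$. Replacing $h$ by $\tilde h$ thus changes the two expectations by at most $2\delta/\sigma$ and $12\delta/\sigma^2$, and here $\sigma=\theta r$. By \eqref{eq:growth}, the coefficients of $\sigma^j\tilde h(\sigma Z)\pi_j$, $j=1,2$, have second moments at most $V^2(2n)^C$. By Chebyshev's inequality, polynomially many samples estimate all their means to within $\delta/(n+1)^2$ with probability at least $1-\eta$. This proves \eqref{eq:est}.

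\emph{General $m$.} Let $a=\theta r/4$ and $s_i=ia/(p+1)$ for $1\le i\le p+1$. Put $\sigma_i=(1-s_i)\sigma$ and $v=s_iw/\sigma_i$, so that $\|v\|^2\le n/(9m)$ for $\|w\|\le1$. A change of measure gives
\[
\gamma_w(s_i)=\EE\big[h(\sigma_iZ)\,e^{\la Z,v\ra-\|v\|^2/2}\big].
\]
The evaluation point $\sigma_iZ$ does not depend on $w$, so one sample serves all $w$. Replacing $h$ by $\tilde h$ changes the mean by at most $\delta$. By \eqref{eq:growth} and the Cauchy--Schwarz inequality, the second moment is at most $CV^2e^{3\|v\|^2}\le CV^2e^{n/(3m)}$.

Take a $\frac1{10}$-net of the unit ball with at most $21^n$ points. Use the median of $C(n+\ln(1/\eta))$ independent means \cite{NY}, each of $CV^2\delta^{-2}e^{n/(3m)}$ samples. With probability at least $1-\eta$, this estimates $\gamma_w(s_i)$ to within $2\delta$ for all $i$ and all $w$ in the net. Let $P_w$ be the polynomial in $s$ of degree at most $p$ that interpolates the estimates. Lemma~\ref{L:LK}, applied to $\gamma_w-P_w$ on $[0,a]$, gives
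\[
|P_w'(0)-\ell_r(w)|\le C\delta_r/a,\qquad|P_w''(0)-q_r(w)|\le C\delta_r/a^2.
\]
Choose the affine function and the quadratic polynomial that best fit $P_w'(0)$ and $P_w''(0)$ in the maximum norm on the net. On the net, their errors are at most twice these bounds. Finally, a quadratic polynomial with maximum modulus $B$ on the ball is $5B$-Lipschitz there, so its maximum modulus on the net is at least $B/2$. The bounds therefore extend to the ball.
\end{proof}

\subsection{The ellipsoid method with curvature cuts}

We use the ellipsoid method \cite{NY} with quadratic as well as linear cuts. The update adds two quadratic inequalities, as in set-membership estimation \cite{Sch}.

\begin{lemma}\label{L:ell}
Let $M\succeq0$, $\tr M\ge2n$ and $b\in\RR^n$. The set $\{v:\|v\|\le1,\ \la Mv,v\ra+\la b,v\ra\le1\}$ lies in an explicitly computable ellipsoid whose volume is at most $e^{-1/(24n)}$ times that of the unit ball. The same holds for a half-ball.
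\end{lemma}
\begin{proof}
Let $\mu=\tr M$, and suppose first that $\|b\|\le\mu$. With $\alpha=1/(3n\mu)$, the set lies in the ellipsoid
\[
\la(I+\alpha M)v,v\ra+\alpha\la b,v\ra\le1+\alpha.
\]
Completing the square and using $\det(I+\alpha M)\ge1+\alpha\mu$, we bound the logarithm of the volume ratio by
\[
\frac n2\ln\Big(1+\alpha+\frac{\alpha^2\mu^2}4\Big)-\frac12\ln(1+\alpha\mu)\le-\frac{\alpha\mu}4+\frac{n+2}8\alpha^2\mu^2\le-\frac1{24n}.
\]
If $\|b\|>\mu$, or if the set is a half-ball, then $-1\le\la e,v\ra\le1/(2n)$ on the set for some unit vector $e$. Hence $2n\la e,v\ra^2+(2n-1)\la e,v\ra\le1$, and the first case applies.
\end{proof}

In Algorithm~\ref{alg}, every estimate is computed by Lemma~\ref{L:est} from fresh samples, with $\eta=\delta/(pKV)$. The constant $C_2$ is specified in the proof of Proposition~\ref{P:cut}. A linear cut with zero normal vector is replaced by any half-space whose boundary contains the centre.

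\begin{algorithm}[h]
\caption{Ellipsoid method with curvature cuts $(m,\delta,V)$}\label{alg}
\begin{algorithmic}[1]
\State If $36C_1Y^2\le1$, let $i\in\{1,2,3\}$ minimize $E_i$. Otherwise, let $i=1$.
\State Set $z=0$, $A=I$, $K=\lfloor24n^2\ln(V/\delta)\rfloor+1$.
\For{$k=1,\dots,K$}
\State Let $\mathcal X=\{x:\la A(x-z),x-z\ra\le1\}$, $S=3(A+I)^{-1/2}$, $w=S^{-1}(x-z)$, $h(w)=f(z+Sw)$.
\If{$z\notin Q$}
\State Take the cut $\la z,x-z\ra\le0$.
\ElsIf{$i=1$}
\State Interpolate $\hat g_r$ at $r=j\rho_1/p$, $1\le j\le p$, by a polynomial $\hat g(r)$ of degree less than $p$.
\State Take the cut $\la\hat g(0),w\ra\le0$.
\Else
\State Compute $\hat g_Y$, $\hat q_Y$ and $\hat\beta=Y^2\tr\hat H_Y/n$.
\State Set $P(w)=\la\hat g_Y,w\ra+36Y^2\big(\hat q_Y(w)-\hat q_Y(0)\big)$.
\State If $\hat\beta\ge C_2\Delta$, take the \emph{curvature cut} $P(w)\le2\hat\beta$.
\State Otherwise, compute $\hat g_{\rho_i}$ and take the cut $\la\hat g_{\rho_i},w\ra\le0$.
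\EndIf
\State Update $(z,A)$ by applying Lemma~\ref{L:ell} to the cut in the variable $v=A^{1/2}(x-z)$.
\EndFor
\State \textbf{Output:} the point $\hat x$ with the smallest value of $\tilde f$ among the centres lying in $Q$.
\end{algorithmic}
\end{algorithm}

Lemma~\ref{L:ell} does apply to a curvature cut. The polynomial $P/(2\hat\beta)$ vanishes at zero, and its matrix $M\succeq0$ has trace $18n$. Moreover, $w=Jv$ with $J=\frac13(I+A^{-1})^{1/2}$. In the variable $v$, the matrix is $JMJ$, and its trace is $\tr(MJ^2)\ge2n$.

\subsection{Accuracy of the method}

\begin{proposition}\label{P:cut}
Let $\delta\ge m^{-(p+1)}$. Consider an iteration with $z\in Q$ in which all estimates satisfy \eqref{eq:est}. For a suitable $C_2$, every point $x\in\mathcal X\cap Q$ that violates the cut satisfies $f(x)\ge f(z)-CE_i$.
\end{proposition}
\begin{proof}
For such a point, $9\|w\|^2=\la A(x-z),x-z\ra+\|x-z\|^2\le5$. So $\|w\|\le1$, and $f(x)-f(z)=h(w)-h(0)$.

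Let $i=1$. Then $\rho_1\le1$, and each of the $p$ estimates has error at most $C(D/\rho_1+\rho_1^p)\le CE_1$. For a unit vector $e$, the function $r\mapsto\la g_r-\hat g(r),e\ra$ has a $C$-Lipschitz derivative of order $p-1$. Since $g_0=\nabla h(0)$, Lemma~\ref{L:LK} on $[0,\rho_1]$ gives $\|\hat g(0)-\nabla h(0)\|\le CE_1$. As $\la\hat g(0),w\ra\ge0$, we obtain $h(w)-h(0)\ge\la\nabla h(0),w\ra\ge-CE_1$.

Let $i\in\{2,3\}$, so that $\Delta\le1$. By Claim~\ref{C:par}, $\theta\le Y$ and $\delta_r\le2\delta$ for $r\le Y$. Thus \eqref{eq:est} yields
\[
\|\hat g_Y-g_Y\|\le C\Delta,\qquad Y^2\max_{\|w\|\le1}|\hat q_Y(w)-q_Y(w)|\le C\Delta,\qquad|\hat\beta-\beta_Y|\le C\Delta.
\]
Apply \eqref{eq:quad} with $r=Y$ and $t=36C_1Y^2\le1$. Since $t^p\le C\Delta$ and $q_Y(0)\ge0$, there is a constant $C_2$ such that
\[
h(w)-h(0)\ge P(w)-\hat\beta-C_2\Delta\qquad\text{for }\|w\|\le1.
\]
This is the constant used in the algorithm. If $\hat\beta\ge C_2\Delta$ and $P(w)>2\hat\beta$, we conclude that $h(w)>h(0)$.

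If $\hat\beta<C_2\Delta$, then $\beta_Y\le C\Delta$. Since $\rho_i\le Y$, Lemma~\ref{L:flat} and Claim~\ref{C:par} give $\beta_{\rho_i}\le CE_i$. Also $\|\hat g_{\rho_i}-g_{\rho_i}\|\le CD/\rho_i=CE_i$. The result now follows from \eqref{eq:lin} and $\la\hat g_{\rho_i},w\ra\ge0$.
\end{proof}

\begin{theorem}\label{T:upper}
In the setting of Section~\ref{S:intro}, let $1\le m\le n$ and $m^{-(p+1)}\le\delta\le m^{-1/2}$. Algorithm~\ref{alg} makes at most $(2nV/\delta)^Ce^{n/(3m)}$ evaluations, and
\[
\EE f(\hat x)-\min_Qf\le C\,\cE(\delta,m).
\]
For $m=n$, its running time is polynomial in $nV/\delta$.
\end{theorem}
\begin{proof}
Lemma~\ref{L:est} is called at most $pK$ times. This gives the bounds on the cost and shows that all estimates satisfy \eqref{eq:est} with probability at least $1-\delta/V$. The complementary event contributes at most $\delta$ to the expected error. Suppose from now on that \eqref{eq:est} always holds.

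Let $x^*$ solve \eqref{eq:problem}, and let $Q'=x^*+(\delta/V)(Q-x^*)\subset Q$. By convexity, $f\le f(x^*)+\delta$ on $Q'$. By Lemma~\ref{L:ell} and the choice of $K$, the last ellipsoid has smaller volume than $Q'$. Hence, at some iteration, a point of $\mathcal X\cap Q'$ violates the cut. Cuts made at $z\notin Q$ hold on all of $Q$, so $z\in Q$ at this iteration. Proposition~\ref{P:cut} gives
\[
f(\hat x)\le f(z)+2\delta\le f(x^*)+CE_i+3\delta.
\]
By \eqref{eq:E}, $\delta\le E_i$, so it remains to check that $E_i\le C\cE(\delta,m)$. By Claim~\ref{C:par}, $\cE=\min\{E_1,E_2,E_3\}$, and this equals $E_i$ if $36C_1Y^2\le1$. Otherwise $i=1$ and $\Delta\ge c$. Since $D\le1$ and $p\ge2$, we then have $\min\{E_2,E_3\}\ge cD^{2/3}\ge cE_1$.
\end{proof}

\section{Lower bound}\label{S:lower}

\subsection{Auxiliary facts}

Let $B_r$ be the ball of radius $r$ centred at the origin, and let $s_+=\max\{s,0\}$. The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal. Derivatives can thus be bounded along lines, and no constant below depends on $n$.

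Fix a convex function $\psi\in C^\infty(\RR)$ with $\psi(s)=s_+$ for $|s|\ge1$. Then $0\le\psi'\le1$ and $s_+\le\psi(s)\le(s+1)_+$. For $\eta>0$, define the smoothed maximum
\[
M_\eta(a,b)=a+\eta\,\psi\Big(\frac{b-a}\eta\Big).
\]
It is convex, and it is nondecreasing and $1$-Lipschitz in each argument. It is at least $\max\{a,b\}$, with equality when $|a-b|\ge\eta$. In particular, $M_\eta(F,W)$ is convex whenever $F$ and $W$ are.

\begin{lemma}\label{L:glue}
Let $F,W$ be smooth on the ball of radius $\eta^{1/(p+1)}$ centred at $x$, with $\|\nabla^{p+1}F\|,\|\nabla^{p+1}W\|\le C'$ there. Suppose that either $|W(x)-F(x)|>\eta$, or $|W-F|\le C'\eta$ on this ball. Then $\|\nabla^{p+1}M_\eta(F,W)(x)\|$ is bounded in terms of $p$ and $C'$ only.
\end{lemma}
\begin{proof}
In the first case, $M_\eta(F,W)$ coincides with $F$ or with $W$ near $x$. In the second case, put $g=(W-F)/\eta$. Lemma~\ref{L:LK} gives $\|\nabla^jg(x)\|=O(\eta^{-j/(p+1)})$ for $1\le j\le p$, and for $j=p+1$ this holds by assumption. By the chain rule, $\nabla^{p+1}[\eta\psi(g)]$ is a sum of terms of the form $\eta\psi^{(i)}(g)\nabla^{j_1}g\cdots\nabla^{j_i}g$ with $i\ge1$ and $j_1+\dots+j_i=p+1$. Each of them is $O(1)$.
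\end{proof}

\subsection{The hard functions and their properties}

In this subsection, $\theta,\eps,r_1,r_2,r_3$ are any positive numbers such that
\begin{equation}\label{eq:radii}
\theta\le\min\{r_3,\tfrac1{32}\},\qquad r_1\le r_2\le r_3\le1,
\end{equation}
and such that, with $\lambda=\eps/r_1^2$ and $\Gamma=\lambda r_2r_3$,
\begin{equation}\label{eq:cond}
\eps\le r_1^p,\qquad\lambda\le r_2^{p-1},\qquad\Gamma\le r_3^{2p}.
\end{equation}
Note that $\eps\le\lambda r_2^2\le\Gamma$. For a unit vector $u$, we write $x=tu+y$ with $y\perp u$, and we put
\[
\mathcal K_u=\{x:\ |t|\le\theta\|x\|\}.
\]
On this set, $\|x\|\le2\|y\|$ and $|t|\le2\theta\|y\|$.

We first build the function near the axis. Let $\kappa(s)=1-\psi(1-s)$. This function is concave and nondecreasing, and $\min\{s/2,1\}\le\kappa(s)\le\min\{s,1\}$ for $s\ge0$. For $i=1,2$, set
\[
\omega_i=\sqrt{r_i^2+\|y\|^2},\qquad k_i=\lambda r_i^2\,\kappa\big(\|y\|^2/r_i^2\big).
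\]
By concavity, $0\le k_1\le k_2$. Also $k_i$ is constant for $\|y\|\ge\sqrt2\,r_i$, and the constant value of $k_1$ is $\eps$. Define
\begin{gather*}
T_\pm=\omega_1\,\psi(t/\omega_1\pm2),\qquad G=k_1T_++(k_2-k_1)T_-,\\
F=\Lambda\lambda r_2(\omega_2-r_2)+t^2(\eps+k_2)-\eps t+G,
\end{gather*}
where $\Lambda$ is a large constant. The term $k_1T_+$ cancels the slope $-\eps$ on $\mathcal K_u$ away from the origin. The term with $T_-$ vanishes on $\mathcal K_u$. Its role is to replace the product $tk_1$, which may violate \eqref{eq:smooth} for large $t$, by the smoother $tk_2$.

\begin{claim}\label{C:F}
For a sufficiently large constant $\Lambda$, the function $F$ is convex on $B_4$, and on this ball
\[
\|\nabla^{p+1}F\|\le C,\qquad-\eps/4\le F\le C\Gamma(1+\|y\|/r_3).
\]
\end{claim}
\begin{proof}
\emph{Values.} We have $\eps t^2-\eps t\ge-\eps/4$, and the other terms are nonnegative. The first term of $F$ is at most $\Lambda\lambda r_2\|y\|=\Lambda\Gamma\|y\|/r_3$. Since $0\le T_\pm\le C$ on $B_4$, the remaining terms are at most $C\lambda r_2^2\le C\Gamma$.

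\emph{Smoothness.} For $0\le j\le p+1$,
\[
\|\nabla^j\omega_i\|\le C\omega_i^{1-j},\qquad\|\nabla^jk_i\|\le C\lambda r_i^{2-j},\qquad\|\nabla^jk_i\|\le C\lambda\omega_1^{2-j}.
\]
The first two bounds follow by scaling. For $j\le1$, the third follows from $k_i\le\lambda\|y\|^2$ and $\|\nabla k_i\|\le2\lambda\|y\|$. For $j\ge2$, it follows from the second, because $\omega_1\le2r_i$ wherever $\nabla^jk_i\ne0$.

Consequently, the derivatives of order $p+1$ of $\lambda r_2\omega_2$, $t^2k_2$ and $tk_2$ are bounded on $B_4$ by $C\lambda r_2^{1-p}\le C$. It remains to treat $G$. The functions $T_\pm$ are smooth and homogeneous of degree one in $(t,\omega_1)$. Hence $\|\nabla^jT_\pm\|\le C\omega_1^{1-j}$ in the region $|t|\le4\omega_1$. In this region, the Leibniz rule and $p\ge2$ give
\[
\|\nabla^{p+1}G\|\le C\lambda\omega_1^{2-p}\le C\lambda r_1^{2-p}=C\eps r_1^{-p}\le C.
\]
For $t<-3\omega_1$, we have $G=0$. For $t>3\omega_1$, we have $G=tk_2+2(2k_1-k_2)\omega_1$. The first summand was treated above, and the second obeys the last displayed bound.

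\emph{Convexity.} As functions of $(t,\omega_1)$, the $T_\pm$ are perspectives of convex functions. So they are convex in these variables, and their gradients are bounded. As functions of $x$, they therefore satisfy $\|\nabla T_\pm\|\le C$ and $\nabla^2T_\pm\succeq-C\nabla^2\omega_1$. Let $F_1=t^2(\eps+k_2)-\eps t+G$. For a direction $e=e_tu+e_y$ with $e_y\perp u$, the product rule gives, on $B_4$,
\[
\nabla^2F_1[e,e]\ge2k_2e_t^2-Ck_2\nabla^2\omega_1[e_y,e_y]-C\lambda\big(\|y\||e_t|\|e_y\|+\|e_y\|^2\big)\mathbf 1\{\|y\|\le2r_2\}.
\]
On $u^\perp$, the matrix $\nabla^2\omega_i$ has eigenvalue $r_i^2/\omega_i^3$ along $y$ and $1/\omega_i$ in the orthogonal directions.

If $\|y\|\le2r_2$, then $k_2\ge\lambda\|y\|^2/4$ and $k_2\nabla^2\omega_1\preceq2\lambda I$. Young's inequality gives $\nabla^2F_1[e,e]\ge-C\lambda\|e_y\|^2$, while $r_2\nabla^2\omega_2[e_y,e_y]\ge\|e_y\|^2/12$. If $\|y\|>2r_2$, then $\omega_2\le2\omega_1$, so $\nabla^2\omega_1\preceq8\nabla^2\omega_2$, and $k_2\le\lambda r_2$. In both cases $\nabla^2F_1\succeq-C\lambda r_2\nabla^2\omega_2$, with $C$ independent of $\Lambda$. It suffices to take $\Lambda\ge C$.
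\end{proof}

Next, we build the function that takes over at distance of order $r_3$ from the ray $\{su:s\ge0\}$. Let $d=(\|x\|^2-t_+^2)^{1/2}\ge\|y\|$ be the distance to this ray, and set
\begin{gather*}
\zeta=10-\|x-10u\|,\qquad\Psi(s)=2\int_{-\infty}^s\psi(v-1)\,dv,\\
\Omega=\|x\|^2-r_3^4\,\Psi(\zeta/r_3^2),\qquad W=\Gamma\big(\Omega/r_3^2-402\big).
\end{gather*}

\begin{claim}\label{C:W}
On $B_4$, the function $W$ is convex, $\|\nabla^{p+1}W\|\le C$, and
\[
d^2\le\Omega\le\min\{\|x\|^2,\ 2d^2+8r_3^2\}.
\]
Moreover, $\Omega=\|x\|^2$ if $x\in\mathcal K_u$ and $\|x\|\ge20r_3$.
\end{claim}
\begin{proof}
We have $0\le\Psi'(s)\le2s_+$, $0\le\Psi''\le2$ and $(s-1)_+^2\le\Psi(s)\le s_+^2$. On $B_4$, the function $\zeta$ is concave, has bounded derivatives, and satisfies $\|\nabla\zeta\|=1$. Therefore
\[
\nabla^2\Omega=2I-\Psi''\,\nabla\zeta\nabla\zeta^\top-r_3^2\,\Psi'\,\nabla^2\zeta\succeq0.
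\]
The quantities $r_3^{4-2j}|\Psi^{(j)}(\zeta/r_3^2)|$, $1\le j\le p+1$, are at most $Cr_3^{2-2p}$. By the chain rule, $\|\nabla^{p+1}W\|\le C\Gamma r_3^{-2p}\le C$.

On $B_4$, we have $0\le t-\zeta\le\|y\|^2/(2(10-t))\le\|y\|^2/12$. Thus $\|x\|^2\ge\Omega\ge\|x\|^2-\zeta_+^2\ge d^2$, and
\[
\Omega\le d^2+t_+^2-(\zeta-r_3^2)_+^2\le d^2+2t_+(t-\zeta+r_3^2)\le2d^2+8r_3^2.
\]
Finally, if $x\in\mathcal K_u$ and $\|x\|\ge20r_3$, then $20t\le20r_3\|x\|\le\|x\|^2$. This means that $\zeta\le0$.
\end{proof}

\begin{proposition}\label{P:hard}
Assume \eqref{eq:radii} and \eqref{eq:cond}. There are a continuous function $f_0$ and, for each unit vector $u$, a convex function $f_u\in C^\infty(\RR^n)$ such that:
\begin{itemize}
\item[(a)] $\|\nabla^{p+1}f_u\|\le C$ on $\RR^n$, and $|f_u|\le C$ on $Q$;
\item[(b)] $\min_{\RR^n}f_u=f_u(u/2)=-\eps/4$, and $f_u\ge-\eps/8$ on $\mathcal K_u$;
\item[(c)] $|f_u-f_0|\le C(\theta\eps r_1+\theta^2\Gamma)$ on $\mathcal K_u$.
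\end{itemize}
\end{proposition}
\begin{proof}
\emph{Construction and (a).} Let $\Phi=M_\Gamma(F,W)$. By Claims~\ref{C:F} and \ref{C:W}, there is $C_3\ge20$ such that $W-F>\Gamma$ at all points of $B_4$ with $d>C_3r_3$. If $x\in B_3$ and $d(x)\le C_3r_3$, then $|W-F|\le C\Gamma$ within distance $r_3$ of $x$. Since $\Gamma^{1/(p+1)}\le r_3$, Lemma~\ref{L:glue} gives $\|\nabla^{p+1}\Phi\|\le C$ on $B_3$. Also $|\Phi|\le C\Gamma/r_3^2\le C_4$ on $B_3$.

Put $U=(C_4+1)(\|x\|^2-2)$. Then $U\le\Phi-1$ on $B_1$, and $U\ge\Phi+1$ on $B_3\setminus B_2$. Define $f_u=M_1(\Phi,U)$ on $B_3$ and $f_u=U$ outside $B_2$. The definitions agree on the overlap, so $f_u$ is smooth and convex, and it equals $\Phi$ on $Q$. Lemma~\ref{L:glue} with $\eta=1$, applied at the points of $B_2$, proves (a).

\emph{Proof of (b).} We have $f_u\ge F\ge-\eps/4$ on $B_3$, and $f_u>0$ elsewhere. At $u/2$, we have $F=-\eps/4$ and $W\le-394\Gamma\le F-\Gamma$, so $f_u(u/2)=-\eps/4$. On $\mathcal K_u$, we have $|t|\le\omega_1$, so that $T_+=t+2\omega_1$ and $T_-=0$. Hence, on $\mathcal K_u$,
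\begin{equation}\label{eq:cone}
F=\phi(\|y\|)+t^2(\eps+k_2)-t(\eps-k_1),\qquad\phi(\|y\|):=\Lambda\lambda r_2(\omega_2-r_2)+2k_1\omega_1\ge0.
\end{equation}
The term $t(\eps-k_1)$ vanishes for $\|y\|\ge2r_1$. Its absolute value is thus at most $4\theta r_1\eps\le\eps/8$, which proves (b).

\emph{Proof of (c).} Let $F_0=\phi(\|x\|)$, $W_0=\Gamma(\|x\|^2/r_3^2-402)$ and $\Phi_0=M_\Gamma(F_0,W_0)$. We have $\phi(0)=0$ and $|\phi'|\le C(\lambda r_2+\eps)\le C\Gamma/r_3$. So $C_3$ and $C_4$ may be chosen such that, in addition, $W_0-F_0>\Gamma$ for $\|x\|>C_3r_3$ and $|\Phi_0|\le C_4$ on $B_3$. Define $f_0$ from $\Phi_0$ and $U$ in the same way as $f_u$ was defined from $\Phi$ and $U$. It does not depend on $u$, and it suffices to bound $|\Phi-\Phi_0|$ on $\mathcal K_u\cap B_3$.

If $\|x\|\le20r_3$, then $W,W_0\le-2\Gamma$, so $\Phi=F$ and $\Phi_0=F_0$. If $\|x\|\ge20r_3$, then $W=W_0$. In both cases, $|\Phi-\Phi_0|\le|F-F_0|$. If $\|x\|>2C_3r_3$, then $d>C_3r_3$ and $\Phi=W=W_0=\Phi_0$. For $\|x\|\le2C_3r_3$, we use \eqref{eq:cone} and $0\le\|x\|-\|y\|\le\theta^2\|x\|$ to get
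\[
|F-F_0|\le\frac{C\Gamma}{r_3}\,\theta^2\|x\|+2\theta^2\|x\|^2\Gamma+4\theta r_1\eps\le C(\theta^2\Gamma+\theta\eps r_1).\qedhere
\]
\end{proof}

\subsection{The minimax error}

\begin{theorem}\label{T:lower}
In the setting of Section~\ref{S:intro}, let $N\ge2$, $m=n/\ln N\ge2^{13}$ and $0<\delta\le m^{-1/2}$. Then $\Err(N,\delta)\ge c\,\cE(\delta,m)$. If $\delta\le m^{-(p+1)}$, then $\Err(N,\delta)\ge cm\delta$.
\end{theorem}
\begin{proof}
We use the notation \eqref{eq:E}, \eqref{eq:par} with $m/8$ in place of $m$, so that $\theta=\sqrt{8/m}\le1/32$. We choose parameters that satisfy \eqref{eq:radii}, \eqref{eq:cond} and
\begin{equation}\label{eq:match}
\eps r_1=D,\qquad\Gamma\le\Delta.
\end{equation}
\begin{itemize}
\item If $\Delta\ge1$, take $\eps=E_1$, $r_1=\rho_1$ and $r_2=r_3=1$. Then $\eps=r_1^p$ and $\Gamma=\lambda=r_1^{p-2}\le1$.
\item If $\Delta\le\theta^{2p}$, take $\eps=\Delta$ and $r_1=r_2=r_3=\theta$. Then $\Gamma=\eps\le\theta^{2p}$ and $\lambda\le\theta^{2p-2}\le\theta^{p-1}$. This case includes all $\delta\le m^{-(p+1)}$.
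\item If $\theta^{2p}<\Delta<1$, take $\eps=\min\{E_1,E_2,E_3\}$, $r_1=D/\eps=\max_i\rho_i$, $r_2=\max\{r_1,\tau\}$ and $r_3=Y$. Claim~\ref{C:par} gives \eqref{eq:radii} and $\eps\le\min\{r_1^p,\ r_1^2\tau^{p-1},\ r_1\tau^p\}$. Hence $\lambda\le\tau^{p-1}\le r_2^{p-1}$ and $\lambda r_2=\max\{\eps/r_1,\lambda\tau\}\le\tau^p$. It follows that $\Gamma\le\tau^pY=\Delta=r_3^{2p}$.
\end{itemize}
In each case $\eps\ge\cE(\delta,m/8)\ge\cE(\delta,m)/8$, because every exponent of $m$ in \eqref{eq:E} is at most one.

By \eqref{eq:match}, the bound in Proposition~\ref{P:hard}(c) is at most $C\delta$. For a small constant $c_0$, the function $c_0f_u$ therefore satisfies \eqref{eq:smooth} with $L_p=1$ and varies by at most $1$ on $Q$. The oracle that returns $c_0f_0$ on $\mathcal K_u$ and $c_0f_u$ elsewhere satisfies \eqref{eq:noise}.

Fix a method and its random seed, and run it with the answers $c_0f_0$. This produces at most $N+1$ points, including the output, and they do not depend on $u$. Let $u$ be uniform on the unit sphere. A fixed point lies outside $\mathcal K_u$ with probability at most $2e^{-n\theta^2/2}=2N^{-4}$, by the standard bound on spherical caps \cite[Lemma 2.2]{Ball}. With probability at least $1/2$, all the points thus lie in $\mathcal K_u$. On this event, by induction on the queries, the run on the oracle for $c_0f_u$ is the same. By Proposition~\ref{P:hard}(b), its error is at least $c_0\eps/8$. Averaging over the seed, we find $u$ for which the expected error is at least $c_0\eps/16$.
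\end{proof}

For the smallest noise we use a known result. Belloni, Liang, Narayanan and Rakhlin \cite[Corollary 1]{BLNR} show that a convex Lipschitz function on a ball can be minimized under \eqref{eq:noise} with expected error $O(n\delta)$. Their method runs in polynomial time and makes $n^{4.5}$ evaluations, up to factors polylogarithmic in $n$, $1/\delta$ and the Lipschitz constant. In our setting this constant is at most $CV$, by \eqref{eq:growth} and convexity.

\begin{theorem}[Main Theorem]\label{T:main}
For every integer $p\ge2$, there are $c,C>0$ with the following property. In the setting of Section~\ref{S:intro}, with $L_p=R=1$ and $V\ge1$, let $\delta\in(0,1]$,
\[
(2nV/\delta)^C\le N\le e^{cn},\qquad m=n/\ln N.
\]
Then
\begin{align*}
c\,\cE(\delta,m)&\le\Err(N,\delta)\le C\,\cE(\delta,m)&&\text{if }\ m^{-(p+1)}\le\delta\le m^{-1/2},\\
c\,m\delta&\le\Err(N,\delta)\le C\,n\delta&&\text{if }\ \delta<m^{-(p+1)}.
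\end{align*}
\end{theorem}
\begin{proof}
For suitable $c$ and $C$, we have $2^{13}\le m\le n$. Both lower bounds are then given by Theorem~\ref{T:lower}. Since $e^{n/(3m)}=N^{1/3}$, Algorithm~\ref{alg} makes at most $N$ evaluations if $C$ is large enough, and Theorem~\ref{T:upper} gives the first upper bound. The second one is the result of \cite{BLNR} quoted above.
\end{proof}

\section{Extensions}

\subsection{Unbounded feasible set}

Suppose that $f$ is minimized over $\RR^n$ and, as in \cite{VGDS}, a solution is known to lie within distance $R$ of the starting point. Let $V$ bound the variation of $f$ on the corresponding ball. Theorem~\ref{T:main} holds without change. Indeed, the upper bounds can be applied on this ball. The lower bounds remain valid because Proposition~\ref{P:hard}(b) is a statement on all of $\RR^n$, so it covers outputs outside the ball.

\subsection{Random additive noise in the values}

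Suppose that each answer contains, besides the error \eqref{eq:noise}, an independent centred random error with variance at most $V^2$. Theorem~\ref{T:upper} remains true. The proof of Lemma~\ref{L:est} uses only the means and second moments of the sampled quantities. The means do not change, and the second moments obey the same bounds. The values of $\tilde f$ at the origin and at the centres are estimated to within $\delta$ by averaging polynomially many answers, with total failure probability at most $\delta/V$.

\section{Conclusions and observations}

\begin{remark}
All four regimes occur for every $p\ge2$ and $m>1$. The exponents of $\delta$ in $E_1,E_2,E_3,E_4$ are strictly increasing. The equalities $E_1=E_2$, $E_2=E_3$ and $E_3=E_4$ hold at $\delta=m^{-1-\nu}$ with
\[
\nu=\frac{p^2(p-2)}{3p^2-2p+1},\qquad\nu=\frac{p^2}{3p-2},\qquad\nu=p,
\]
respectively, and these three numbers are strictly increasing. For any fixed $\nu$ strictly between the first and the last, $\cE$ is smaller than $\min\{E_1,E_4\}$ by a power of $m$.
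\end{remark}

\begin{remark}
To answer the question of \cite{VGDS} in its original form, we solve $\cE(\delta,m)=\eps$ for $\eps\le1$. With $b=1-\frac1{2p}$ and $a=b(1-\frac1p)$, the solution is
\[
\delta_p(\eps,m)=\max\Big\{\frac{\eps^{(p+1)/p}}{\sqrt m},\ \Big(\frac{\eps^3}{m^{1+a}}\Big)^{\frac1{2+a}},\ \Big(\frac{\eps^2}{m^{1/2+b}}\Big)^{\frac1{1+b}},\ \frac\eps m\Big\}.
\]
If $\delta\le c\,\delta_p(\eps,n)$, then Theorem~\ref{T:upper} or \cite{BLNR}, used with this upper bound on the noise, gives expected error at most $\eps$ in time polynomial in $nV/\eps$. If $2\le N\le e^{cn}$ and $\delta\ge\delta_p(\eps,n/\ln N)$, then every method with $N$ evaluations has worst-case expected error at least $c\eps$.
\end{remark}

\begin{remark}
Several points remain open. We have not removed the factor $\ln N$ for $\delta<m^{-(p+1)}$. The estimator that removes it in the other regimes solves a fitting problem on an exponentially large net, so our polynomial-time guarantee is sharp only up to this factor. We have not tried to minimize the degree of the polynomial in Theorem~\ref{T:upper}. Finally, Algorithm~\ref{alg} evaluates $f$ outside $Q$, and the optimal accuracy may be worse if only feasible points can be queried.
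\end{remark}

\end{document}
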